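\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\textup{M-SRPT}}

\title{A Short Analysis of Modified SRPT\\ in Multiple-Processor Multitask Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modified SRPT (M-SRPT) schedules jobs made of several tasks, some of them non-preemptive, on $N$ identical machines. Li and Shroff showed that its mean response time is optimal in heavy traffic for M/GI/$N$ systems with bounded job sizes, and they bounded its competitive ratio. We derive both results from one deterministic inequality with a one-page proof. The inequality implies that if job workloads are at most $b$ and non-preemptive tasks have length at most $\eta$, then on every input the average response time of M-SRPT is within $\eta+2b$ of the optimum. Heavy-traffic optimality then follows from the Pollaczek--Khinchine formula. If each job uses one machine at a time, the inequality also gives the competitive ratio $\ln\alpha+\beta+3$, improving on their $4\log\alpha+2\beta+8$. Here $\alpha$ and $\beta$ are the largest job workload and the longest non-preemptive task, each divided by the smallest job workload. We show that with unrestricted parallelism inside a job, no bound in terms of $\alpha$ and $\beta$ alone holds. A short additional argument extends heavy-traffic optimality to job sizes with finite second moment, provided that non-preemptive tasks are bounded.
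\end{abstract}

\section{Introduction}

The response time of a job is the time from its release to its completion, and keeping it small on average is one of the oldest goals of scheduling. On one machine with free preemption, the best rule is to serve the job with the \emph{shortest remaining processing time} (SRPT)~\cite{schrage}. On several machines SRPT is no longer optimal, but it has a logarithmic competitive ratio~\cite{lr}, and for a wide class of job size distributions it becomes optimal in heavy traffic~\cite{gsh}.

In many computing systems a job is a collection of tasks, some of which cannot be interrupted. For this setting Li and Shroff~\cite{ls} proposed \emph{Modified SRPT} (M-SRPT), which follows SRPT on every machine that is not tied up by such a task. Their main theorem says that M-SRPT has asymptotically optimal mean response time in an M/GI/$N$ system with bounded job sizes as the load tends to $1$. They also bound its competitive ratio. The two proofs share a workload estimate, obtained by a case analysis, and each then needs a further argument of its own. This paper asks \emph{whether the workload estimate can be put in a form that gives both theorems directly}.

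\paragraph{Related Work.}
Leonardi and Raz~\cite{lr} analyzed SRPT on parallel machines by comparing the workload of small jobs with that in an optimal schedule; see also~\cite{leonardi}. Grosof, Scully and Harchol-Balter~\cite{gsh} combined this comparison with a tagged-job argument and with the single-server asymptotics of Lin, Wierman and Zwart~\cite{lwz} to prove heavy-traffic optimality. The analysis in~\cite{ls} adapts both proofs to non-preemptive tasks. Scully, Grosof and Harchol-Balter~\cite{sgh} replaced the tagged job by a steady-state work decomposition law and an identity, now called WINE~\cite{scully}, that expresses the number of jobs as an integral of workloads. A similar identity for SRPT appears in~\cite{bbp}, and the method is extended in~\cite{hs}. For weighted completion time with bounded job data, Chou, Queyranne and Simchi-Levi~\cite{cqs} proved asymptotic optimality without probabilistic assumptions by using a single-machine relaxation.

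The closest work is Li's later treatment of the same algorithm~\cite{li}, which is the simplest that we know. It shortens the workload estimate and applies WINE to the competitive ratio, for which it states the bound $\ln\alpha+\beta+1$ (see Section~\ref{sec:lower} about this constant). It also proves heavy-traffic optimality for bounded tasks and job sizes $p$ with $\E[p^2\log^+p]<\infty$. That part still uses a tagged job and busy periods.

We borrow two ideas. One is WINE. The other is the observation in~\cite[Section~5.3]{gsh} that, for preemptive SRPT, the error in the workload comparison can be charged to those machines that are currently serving small jobs. What we add is a comparison with a \emph{delayed} schedule. With it, that observation remains true for non-preemptive tasks and can be integrated along a single sample path. Both borrowed facts are proved below.

\paragraph{Contributions.}
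Let $b$ bound the job workloads, and let $\eta$ bound the lengths of non-preemptive tasks.
\begin{itemize}
\item On every input, the total response time of M-SRPT exceeds that of any other schedule by at most $\sum_j\bigl(\eta+p_j(2+\ln(b/p_j))\bigr)$, where $p_j$ is the workload of job $j$ (Theorem~\ref{thm:add}). The proof consists of one lemma and one integral.
\item The heavy-traffic theorem of~\cite{ls} for bounded job sizes follows in a few lines, whether or not tasks of one job may run in parallel (Theorem~\ref{thm:heavy}). The additive error $O(\log\frac1{1-\rho})$ of~\cite{ls} at load $\rho$ becomes a constant. The only queueing result needed is the Pollaczek--Khinchine formula. In particular, the proof uses no tagged job, no work decomposition law and no fact about single-server SRPT.
\item If each job uses one machine at a time, the competitive ratio is at most $\ln\alpha+\beta+3$ (Theorem~\ref{thm:cr}), which implies the bound $4\log\alpha+2\beta+8$ of~\cite{ls}. Some limit on parallelism is necessary for either bound (Proposition~\ref{prop:lower}).
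\item Heavy-traffic optimality extends to every fixed job size distribution with finite second moment, as long as non-preemptive tasks are bounded (Theorem~\ref{thm:var}).
\end{itemize}

Section~\ref{sec:model} fixes the model and Section~\ref{sec:challenge} explains the idea. Section~\ref{sec:det} contains the deterministic analysis, Section~\ref{sec:heavy} treats Poisson arrivals, and Section~\ref{sec:con} concludes.

\section{Model and preliminaries}\label{sec:model}

\paragraph{Deterministic Model.}
There are $N$ machines of unit speed. Job $j$ is released at time $r_j\ge0$ and has finitely many tasks, whose lengths add up to its workload $p_j>0$. Finitely many jobs are released in any bounded interval. A non-preemptive task, once started, keeps its machine until it ends. Every such task has length at most $\eta$, and we take $\eta=0$ if there are none. Precedence constraints within a job are allowed. Unless we say otherwise, tasks of one job may or may not be allowed to run simultaneously.

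Job $j$ completes at the time $C_j$ when its last task ends, and it is \emph{alive} during $[r_j,C_j)$. An alive job that is on no machine is \emph{waiting}. As usual, a schedule divides time into intervals $[u,v)$, finitely many in any bounded period, on which the set of alive jobs and the assignment of tasks to machines are constant. We compare M-SRPT with a larger class of schedules.

\begin{definition}[Relaxed schedule]
A relaxed schedule is any way of processing released jobs at a total rate of at most $N$, with the task structure ignored.
\end{definition}

Every feasible schedule, online or offline, is a relaxed schedule, and so is every schedule on one machine of speed $N$. Let $n^\pi(t)$ be the number of jobs alive at time $t$ under $\pi$. The response time accumulated by time $T$ is
\begin{equation}\label{eq:F}
F^\pi(T)=\sum_{j:\,r_j\le T}\bigl(\min\{C^\pi_j,T\}-r_j\bigr)=\int_0^T n^\pi(t)\,dt .
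\end{equation}
For a finite instance, the total response time is $F^\pi=F^\pi(\infty)$. In that case we take $\eta$ as small as possible and put $\alpha=\max_jp_j/\min_jp_j$ and $\beta=\eta/\min_jp_j$.

\begin{definition}[Competitive ratio]
An algorithm has competitive ratio at most $c(\alpha,\beta)$ if on every finite instance its total response time is at most $c(\alpha,\beta)F^{\pi^*}$, where $\pi^*$ is an optimal offline schedule.
\end{definition}

\paragraph{Stochastic Model.}
In the M/GI/$N$ system, i.i.d.\ jobs arrive at an initially empty system according to an independent Poisson process of rate $\lambda$. We write $p$ for a generic workload and assume that the load $\rho=\lambda\E[p]/N$ is less than $1$. The mean response time of $\pi$ is the long-run average
\[
\E[F^\pi_\rho]=\limsup_{T\to\infty}\frac{\E[F^\pi(T)]}{\lambda T},
\]
which by Little's law agrees with the usual steady-state mean. We write $\E[F^{\pi^*}_\rho]$ for its infimum over feasible policies. Our results hold whether or not offline policies are admitted in this infimum.

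\subsection{Notations}
We write $z^+=\max\{z,0\}$. Time-dependent quantities without a superscript refer to M-SRPT.
\begin{center}
\begin{tabular}{rl}
\toprule
$x^\pi_j(t)$ & remaining workload of job $j$ at time $t$ under $\pi$\\
$W^\pi_{\le y}(t)$ & sum of $x^\pi_j(t)$ over the alive jobs with $x^\pi_j(t)\le y$\\
$m_{\le y}(t)$ & number of machines on which M-SRPT serves a job with $x_j(t)\le y$\\
\bottomrule
\end{tabular}
\end{center}

\section{Challenges with a direct analysis}\label{sec:challenge}

For every $x>0$ we have $\int_x^\infty xy^{-2}\,dy=1$. Summing over the alive jobs gives the WINE identity~\cite{sgh,scully}
\begin{equation}\label{eq:wine}
n^\pi(t)=\int_0^\infty \frac{W^\pi_{\le y}(t)}{y^2}\,dy .
\end{equation}
Thus a comparison of workloads should give a comparison of response times. However, the comparisons in~\cite{ls,li} have an error of order $N(y+\eta)$, and each of its two terms makes the integral diverge at $0$. Cutting the integral off at the smallest job size does not help in the stochastic model, where jobs can be arbitrarily small.

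We deal with the two terms separately. The term $N\eta$ arises because M-SRPT may need time $\eta$ to free its machines for small jobs. It disappears if the competing schedule is also made to react $\eta$ late, which costs that schedule $\eta$ per job. The term $Ny$ can be replaced by $y\,m_{\le y}(t)$, whose integral over time is at most $y^2$ per job.

\section{Modified SRPT and Its Worst-Case Analysis}\label{sec:det}

The algorithm of~\cite{ls} works as follows.
\begin{quote}
\textbf{M-SRPT.} A machine that is in the middle of a non-preemptive task continues it. The other machines are offered to the alive jobs in increasing order of remaining workload, and each job takes as many as it can use. Ties, and the choice among the available tasks of a job, are settled arbitrarily.
\end{quote}
Our upper bounds use just one property of this rule.
\begin{quote}
\textbf{(P)} While job $j$ waits, all machines are busy, and any machine serving a job with more remaining workload than $j$ is continuing a non-preemptive task that it started earlier.
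\end{quote}
Property (P) also holds if the assignment is recomputed only at releases and task completions, because between these events only the jobs in service become smaller.

\subsection{Performance Analysis}

All of our guarantees come from the following inequality or its proof.

\begin{theorem}\label{thm:add}
If all job workloads are at most $b$, then for every relaxed schedule $\pi$ and every $T$,
\[
F^{\M}(T)\le F^\pi(T)+\sum_{j:\,r_j\le T}\Bigl(\eta+p_j\Bigl(2+\ln\frac{b}{p_j}\Bigr)\Bigr).
\]
Each term of the sum is at most $\eta+2b$.
\end{theorem}

\begin{theorem}\label{thm:cr}
If a job can use at most $d$ machines at a time, then M-SRPT has competitive ratio at most $1+d(\ln\alpha+\beta+2)$. For $d=1$ this is $\ln\alpha+\beta+3$, which is less than $4\log\alpha+2\beta+8$.
\end{theorem}

We first prove the workload comparison.

\begin{lemma}\label{lem:work}
Let $\sigma$ be a relaxed schedule that serves no job $j$ before time $r_j+\eta$. Then for all $y>0$ and $t\ge0$,
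\[
W_{\le y}(t)\le W^\sigma_{\le y}(t)+y\,m_{\le y}(t).
\]
\end{lemma}

\begin{proof}
Call an alive job \emph{small} when its remaining workload under M-SRPT is at most $y$, and \emph{large} otherwise. A small job never becomes large. If no small job waits at time $t$, then there are at most $m_{\le y}(t)$ small jobs, and we are done.

Otherwise, let $s$ be the earliest time such that at every instant of $[s,t]$ some small job waits. The waiting jobs and their remaining workloads are constant on each interval of the schedule, so $s$ exists and no small job waits just before $s$. Property (P) gives:
\begin{quote}
$(*)$ During $[s,t]$ all machines are busy, and a machine serves a large job only to continue a non-preemptive task that it started before $s$.
\end{quote}
Call a job \emph{new} if it is released in $[s,t]$ with workload at most $y$, and let $A$ be the total workload of the new jobs. Call any other job \emph{old} if it is small at some instant of $[s,t]$.

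We claim that there are at most $m_{\le y}(t)$ old jobs. A job that waits just before $s$, or that is released in $[s,t]$ and is not new, starts out large. By $(*)$ it receives no service in $[s,t]$, so it is not old. Hence every old job was on a machine just before $s$. That machine is busy at time $t$. If it were serving a large job at time $t$, then by $(*)$ this would still be the old job, which cannot be large at time $t$. So the machine serves a small job at time $t$. Different old jobs were on different machines, and the claim follows.

The work done on small jobs during $[s,t]$, plus the work $W_{\le y}(t)$ left in them at the end, is therefore at most $A+y\,m_{\le y}(t)$. By $(*)$, all $N$ machines serve small jobs during $[s+\eta,t]$. Thus
\[
W_{\le y}(t)\le A-N(t-s-\eta)^++y\,m_{\le y}(t).
\]
Under $\sigma$ the new jobs receive no service before $s+\eta$, and whatever remains of them counts towards $W^\sigma_{\le y}(t)$. Hence $W^\sigma_{\le y}(t)\ge A-N(t-s-\eta)^+$, and the lemma follows.
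\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
All sums are over the jobs with $r_j\le T$. Let $\sigma$ do at time $t+\eta$ what $\pi$ does at time $t$, with the release times unchanged. Then Lemma~\ref{lem:work} applies to $\sigma$. Since $C_j^\sigma=C_j^\pi+\eta$, we have $F^\sigma(T)\le F^\pi(T)+\sum_j\eta$.

The quantities $W_{\le y}$, $W^\sigma_{\le y}$ and $m_{\le y}$ do not depend on $y$ once $y\ge b$, so the factor $y$ in the lemma may be replaced by $\min\{y,b\}$. Also, $\int_0^Tm_{\le y}(t)\,dt$ is the work done on jobs while their remaining workload is at most $y$, so it is at most $\sum_j\min\{y,p_j\}$. By \eqref{eq:F} and \eqref{eq:wine},
\begin{align*}
F^{\M}(T)-F^\sigma(T)
&\le\int_0^\infty\frac{\min\{y,b\}}{y^2}\int_0^Tm_{\le y}(t)\,dt\,dy\\
&\le\sum_j\int_0^\infty\frac{\min\{y,b\}\min\{y,p_j\}}{y^2}\,dy
=\sum_j\Bigl(p_j+p_j\ln\frac b{p_j}+p_j\Bigr).
\end{align*}
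The three terms come from the ranges $(0,p_j)$, $(p_j,b)$ and $(b,\infty)$. The last assertion of the theorem holds because $p_j\ln(b/p_j)\le b-p_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cr}]
Apply Theorem~\ref{thm:add} with $\pi=\pi^*$, $b=\max_jp_j$ and $T$ large. As $\eta\le\beta p_j$ and $b/p_j\le\alpha$, we get $F^{\M}\le F^{\pi^*}+(\beta+2+\ln\alpha)\sum_jp_j$. Job $j$ is alive for at least $p_j/d$ time units in any feasible schedule, so $\sum_jp_j\le dF^{\pi^*}$.
\end{proof}

\subsection{Lower bounds on the competitive ratio}\label{sec:lower}

The next two examples explain the form of Theorem~\ref{thm:cr} and are not used elsewhere. The first shows that the bound $4\log\alpha+2\beta+8$ cannot hold with unrestricted parallelism, which is why we read the ratio theorem of~\cite{ls} with $d=1$. The second shows that the constant $3$, which we have not optimized, cannot be lowered to the value $1$ stated in~\cite{li}.

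\begin{proposition}\label{prop:lower}
Let all tasks be preemptive, so that $\beta=0$.
\begin{enumerate}
\item[(a)] For even $N$, $d=N$ and $\alpha=4$, the competitive ratio of M-SRPT is at least $N/2+1$.
\item[(b)] For $N=2$, $d=1$ and $\alpha=5/4$, it is at least $5/4$, which exceeds $\ln\alpha+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) At time $0$, release $N$ single-task jobs of workload $2$ and $N/2$ of workload $4$. They can all be finished by time $4$, but at that time M-SRPT has $N/2$ jobs with remaining workload $2$. From time $4$ on, every $1/N$ time units, release a job made of $N$ parallel tasks of length $1/N$. Each of these jobs takes all the machines. While this stream lasts, M-SRPT has $N/2+1$ alive jobs and the other schedule has one. Now let the length of the stream tend to infinity.

(b) At time $0$, release five jobs of workload $4$ and four of workload $5$. They can all be finished by time $20$, but at that time M-SRPT has one job with remaining workload $2$. From time $20$ on, release two jobs of workload $4$ every $4$ time units. Each pair costs M-SRPT $4+6$ and costs the other schedule $4+4$. Again let the stream grow.
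\end{proof}

\section{Heavy-Traffic Optimality of Modified SRPT with Poisson Arrivals}\label{sec:heavy}

We now prove the main theorem of~\cite{ls}, with an explicit rate of convergence.

\begin{theorem}\label{thm:heavy}
In an M/GI/$N$ system whose job workloads are at most $b$,
\[
1\le\frac{\E[F^{\M}_\rho]}{\E[F^{\pi^*}_\rho]}\le1+\frac{6Nb^2}{\E[p^2]}\,(1-\rho).
\]
In particular, for fixed $N$ and a fixed bounded job size distribution, the ratio tends to $1$ as $\rho\to1$.
\end{theorem}

The theorem needs no density, no lower bound on job sizes and no limit on parallelism. It also covers a sequence of systems in which the distribution varies with the load, provided that $Nb^2(1-\rho)/\E[p^2]\to0$.

\subsection{Upper bound on the average response time}
The expected number of jobs released by time $T$ is $\lambda T$, and we may take $\eta\le b$. Taking expectations in Theorem~\ref{thm:add} and dividing by $\lambda T$ gives, for every relaxed schedule $\pi$,
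\begin{equation}\label{eq:upper}
\E[F^{\M}_\rho]\le\E[F^\pi_\rho]+3b .
\end{equation}

\subsection{Lower bound from M/GI/1}
Let $V(t)$ be the unfinished work of one machine of speed $N$ that receives the same jobs and never idles while it has work. We use the following classical formula.

\begin{lemma}[Pollaczek--Khinchine; see~\cite{hb}]\label{lem:pk}
If $\rho<1$ and $\E[p^2]<\infty$, then
\[
\lim_{T\to\infty}\frac1T\int_0^T\E[V(t)]\,dt=\frac{\lambda\,\E[p^2]}{2N(1-\rho)}.
\]
\end{lemma}

A relaxed schedule $\pi$ never works faster than $N$, so it has at least $V(t)$ unfinished work at time $t$. Each job holds at most $b$ of this work. Hence $n^\pi(t)\ge V(t)/b$, and
\begin{equation}\label{eq:lower}
\E[F^\pi_\rho]\ge\frac{\E[p^2]}{2Nb\,(1-\rho)} .
\end{equation}

\subsection{Proof of the optimality theorem}
\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
M-SRPT is feasible, so $\E[F^{\pi^*}_\rho]\le\E[F^{\M}_\rho]$. Both means are finite, by \eqref{eq:upper} applied to first-come first-served on the fast machine. Taking the infimum over feasible $\pi$ in \eqref{eq:upper} and \eqref{eq:lower} gives
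\[
\frac{\E[F^{\M}_\rho]}{\E[F^{\pi^*}_\rho]}\le1+\frac{3b}{\E[F^{\pi^*}_\rho]}\le1+\frac{6Nb^2(1-\rho)}{\E[p^2]}.\qedhere
\]
\end{proof}

\subsection{Beyond bounded job sizes}

The proof of the main theorem is now complete. In this subsection we show that Lemma~\ref{lem:work} also handles unbounded job sizes. For bounded tasks, the next theorem covers the exponential case and the Matuszewska index condition of~\cite{ls}, as well as the condition $\E[p^2\log^+p]<\infty$ of~\cite{li}.

\begin{theorem}\label{thm:var}
Consider an M/GI/$N$ system with $\E[p^2]<\infty$ in which every non-preemptive task has length at most a constant $\eta$. Put $\mu=\E[p]$. For every relaxed schedule $\pi$,
\begin{equation}\label{eq:log}
\E[F^{\M}_\rho]\le\E[F^\pi_\rho]+\eta+\mu\Bigl(2+\ln\frac1{1-\rho}\Bigr)+\frac{\E[p^2]}{2\mu}.
\end{equation}
If $N$, $\eta$ and the job size distribution are fixed, then $\E[F^{\M}_\rho]/\E[F^{\pi^*}_\rho]\to1$ as $\rho\to1$.
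\end{theorem}

\begin{proof}
\emph{Total workload.} Let $W(t)$ be the total remaining workload under M-SRPT, and let $I(t)$ be the number of idle machines. We use the quadratic drift computation that underlies the work decomposition law of~\cite{sgh}. Along every sample path,
\[
0\le W(T)^2=\sum_{j:\,r_j\le T}\bigl(2W(r_j-)\,p_j+p_j^2\bigr)-2\int_0^TW(t)\bigl(N-I(t)\bigr)\,dt .
\]
All terms are integrable, since $W$ is bounded on $[0,T]$ by the work released by time $T$. As the arrivals are Poisson and M-SRPT is online, the sum has mean $2N\rho\,\E\int_0^TW\,dt+\lambda T\E[p^2]$. Therefore
\[
2N(1-\rho)\,\E\int_0^TW\,dt\le\lambda T\E[p^2]+2\,\E\int_0^TWI\,dt .
\]
When $WI>0$, property (P) shows that every alive job is in service. Then $I\le N-1$, and $W\le\sum_jx_j\cdot(-x_j')$, summed over the alive jobs. Hence $2\int_0^TWI\,dt\le(N-1)\sum_{j:\,r_j\le T}p_j^2$, and
\begin{equation}\label{eq:W}
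\frac1{\lambda T}\,\E\int_0^TW\,dt\le\frac{\E[p^2]}{2(1-\rho)} .
\end{equation}

\emph{Upper bound.} Put $b=\mu/(1-\rho)$ and $g(x)=x(2+\ln(b/x))$. In any schedule, the number of alive jobs with remaining workload at most $b$ is the integral in \eqref{eq:wine} with $W_{\le\min\{y,b\}}$ in place of $W_{\le y}$. Under M-SRPT there are at most $W(t)/b$ other alive jobs. The proof of Theorem~\ref{thm:add}, with Lemma~\ref{lem:work} applied at the threshold $\min\{y,b\}$, therefore gives
\[
F^{\M}(T)\le F^\pi(T)+\sum_{j:\,r_j\le T}\bigl(\eta+g(\min\{p_j,b\})\bigr)+\frac1b\int_0^TW\,dt .
\]
The function $g$ is concave and increasing on $(0,b]$, and $\mu\le b$. So $\E[g(\min\{p,b\})]\le g(\mu)$ by Jensen's inequality. Together with \eqref{eq:W}, this proves \eqref{eq:log}.

\emph{Lower bound.} Fix $\varepsilon>0$, and choose $y_0>0$, independent of $\rho$, with $\E[p^2;\,p>y_0]\le\min\{\varepsilon\mu,\E[p^2]/2\}$. The jobs of workload at most $y$ have load $\rho(y)=\lambda\E[p;\,p\le y]/N$. For $y\ge y_0$,
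\[
1-\rho(y)\le1-\rho+\frac{\E[p;\,p>y]}{\mu}\le1-\rho+\frac\varepsilon y .
\]
For any relaxed $\pi$, the workload $W^\pi_{\le y}(t)$ is at least the unfinished work of the fast machine when it is fed only these jobs. By \eqref{eq:wine}, Fatou's lemma and Lemma~\ref{lem:pk},
\begin{align*}
\E[F^\pi_\rho]\ge\int_{y_0}^\infty\frac{\E[p^2;\,p\le y]}{2N(1-\rho(y))}\,\frac{dy}{y^2}
&\ge\frac{\E[p^2]}{4N}\int_{y_0}^\infty\frac{dy}{y\,((1-\rho)y+\varepsilon)}\\
&=\frac{\E[p^2]}{4N\varepsilon}\ln\Bigl(1+\frac{\varepsilon}{(1-\rho)y_0}\Bigr).
\end{align*}
Since $\varepsilon$ is arbitrary, $\E[F^{\pi^*}_\rho]/\ln\frac1{1-\rho}\to\infty$ as $\rho\to1$. The error in \eqref{eq:log} is thus of lower order.
\end{proof}

\section{Conclusion}\label{sec:con}
Measured against a schedule that runs $\eta$ time units late, M-SRPT satisfies the same workload estimate as preemptive SRPT. For bounded job sizes, integrating this estimate shows that M-SRPT loses at most $\eta+2b$ per job on average, on every input. The same calculation yields the heavy-traffic theorem of Li and Shroff and, for jobs that use one machine at a time, their competitive ratio. We have not treated the extensions in~\cite{ls,li} to non-preemptive tasks of unbounded length, where no single delay works for the whole schedule.

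\end{document}
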